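\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{result}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\tdiff}{\tilde t^{\,\rm diff}_{y,\mathbf x}}

\begin{document}

\begin{center}
{\large\bf How Much Entropy Does Calibration Need?}\\[2pt]
{\large\bf Sharp Thresholds for Moving Survey Weights Between Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
Calibration on many auxiliary variables is expected to work well under designs of high entropy. We determine how much entropy is needed. Let $n$ be the expected sample size, and let $D$ be the entropy deficit of a design relative to Poisson sampling with the same inclusion probabilities. We prove that any system of nonnegative weights, bounded relative to the design weights, can be moved between any two designs that share their inclusion probabilities and have deficits $o(\sqrt n)$. Outside a set of samples of vanishing probability, no first-order precision is lost, simultaneously for all study variables with bounded expanded values. If the inclusion probabilities are bounded away from zero, the design of origin may have any deficit $o(n)$. Both thresholds are sharp.

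Suppose further that $p$ auxiliary variables are known for every unit, and that the inclusion probabilities are of the same order. We obtain positive weights that match the generalized difference estimator, for bounded variables and residuals, whenever $p=o(n)$ and $D=o(\sqrt n)$. Among equal probability designs whose Horvitz--Thompson variances satisfy the usual bound, a match can be guaranteed if and only if $p=o(n)$ and $\min(p,D)=o(\sqrt n)$. The weights depend on the whole design but not on the study variable. We prove that they exist and do not give an efficient algorithm.
\end{quotation}

\section{Introduction}

A survey is usually released with one set of weights, which must serve for all its study variables. Calibration (Deville and S\"arndal, 1992) brings auxiliary information into these weights. With a few auxiliary variables, the calibration estimator behaves like the generalized difference estimator, an oracle that uses the population regression coefficient. With many variables this can fail. Cardot, Goga and Shehzad (2017) proposed to calibrate on the first $r$ principal components. They recovered the oracle when $r^3/n\to0$, under design conditions that involve only first and second-order inclusion probabilities. They suggested that high entropy designs should allow a larger dimension, and left the question open.

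Later work on the regression estimator in growing dimension includes Ta \textit{et al.} (2020) and Chauvet and Goga (2022). The largest dimensions have been reached for completely randomized experiments, which correspond to simple random sampling. Up to logarithms, Lei and Ding (2021) allow $p=o(n^{2/3})$ covariates after a bias correction, and Song (2025) raises the exponent by further corrections. Lu, Yang and Wang (2023) reach $p=o(n)$; see also Chang, Middleton and Aronow (2024). An \textit{et al.} (2026) study cross-fitting for survey designs. These arguments draw on the structure of the design, such as exchangeability or conditional independence, rather than on its entropy.

In the classical theory, high entropy means that the divergence from rejective sampling tends to zero (H\'ajek, 1964; Berger, 1998). The two designs are then close in total variation, and limit theorems pass from one to the other (see Bertail, Chautru and Cl\'emen\c con, 2017). This requirement is severe. It already fails for simple random sampling in two large strata, and it typically excludes balanced sampling (Deville and Till\'e, 2004). Balancing and regression adjustment have instead been compared for particular procedures, for example by Fuller (2009) and Li and Ding (2020).

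We give in this paper a comparison that applies to arbitrary designs and arbitrary bounded weights. Let $D$ be the entropy that a design gives up relative to Poisson sampling. Weights that work under Poisson sampling can be adapted to this design at about the cost of losing $D+\log n$ observations from a weighted sum. Sampling errors are of order $\sqrt n$ on this scale, so the cost is negligible when $D=o(\sqrt n)$, even if the two designs are nearly singular. In the other direction, when the inclusion probabilities are bounded away from zero, Poisson sampling can reproduce the precision of any design with deficit $o(n)$. In this sense a design must give up entropy of order $\sqrt n$ before it can lose first-order precision, and of order $n$ before it can gain any. For calibration with complete auxiliary information and comparable inclusion probabilities, we deduce that suitably chosen weights allow $r^3/n\to0$ to be replaced by $r/n\to0$ as soon as $D=o(\sqrt n)$. No weaker bound on $D$ suffices. These statements concern bounded study variables (and bounded residuals, for calibration), and may exclude a set of samples of small probability.

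The proof joins two known ideas. The first is the sequential coupling behind the conditional transportation inequality of Marton (1996). The second is the semidefinite approach to worst-case weighting of Chen, Valiant and Valiant (2020), which we combine with a ridge bound of the kind used for kernel quadrature by Bach (2017). To our knowledge, the comparison of designs and the thresholds that result are new.

Section 2 sets out the framework and Section 3 describes the construction. Designs are compared in Section 4, and calibration in large dimension is treated in Section 5. Section 6 shows that the thresholds are sharp. Section 7 applies the results to restricted sampling designs, and Section 8 discusses their limits. All proofs are in the Appendix.

\section{Weight systems and the entropy of a design}

A design $P$ is a probability distribution on the subsets $s$ of $U=\{1,\ldots,N\}$. Let $I_k=\ind_{\{k\in s\}}$, $\pi_k=E_PI_k$ and $d_k=1/\pi_k$. We suppose that $0<\pi_k<1$ and $n=\sum_k\pi_k\ge2$, and we write $\pi_{\min}=\min_k\pi_k$. The sample size may be fixed or random.

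A study variable is a vector $y\in\mathbb R^N$, with total $t_y=\sum_ky_k$ and expanded values $\check y_k=d_ky_k$. A \emph{weight system} $g$ assigns a factor $g_k(s)$ to each unit of each sample, without reference to $y$. It defines the estimator
\[
\hat t_{yg}(s)=\sum_{k\in s}d_kg_k(s)y_k=\sum_{k\in s}g_k(s)\check y_k .
\]
We say that $g$ has range $[L,R]$ if all its factors lie in this interval. The choice $g_k=1$ gives the Horvitz--Thompson (HT) estimator $\hat t_{yd}$. Range-restricted versions of ordinary, ridge and principal component calibration are other examples. We measure the size of $y$ by the largest contribution of one unit,
\[
\|y\|_\pi=\max_{k\in U}|\check y_k| .
\]

Let $Q$ be the Poisson design with inclusion probabilities $\pi_k$. Under $Q$, the standard error of $\hat t_{yd}$ is at most $\sqrt n\,\|y\|_\pi$. When $y$ is bounded and the $\pi_k$ are of order $n/N$, this is the familiar order $N/\sqrt n$. We regard errors of order $o(\sqrt n)\|y\|_\pi$ as negligible.

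The \emph{entropy deficit} of $P$ is
\begin{equation}\label{def:D}
D(P)=\sum_sP(s)\log\frac{P(s)}{Q(s)} .
\end{equation}
Since $\log Q(s)$ is affine in the $I_k$, this equals the entropy of $Q$ minus that of $P$. For a set $G$ of samples and a statistic $Y$, we put $\|Y\|_G=\{E_P(Y^2\ind_G)\}^{1/2}$.

\section{Moving weights from one design to another}

Let $P$ and $P'$ have the same first-order inclusion probabilities. We have a weight system $g'$ that performs well under $P'$, but the sample is drawn from $P$.

Keeping $g'$ unchanged does not work. Split $U$ into two halves and draw Poisson samples from them at rates $f(1+\theta)$ and $f(1-\theta)$, where $f\le1/2$ and a coin decides which half has the larger rate. The deficit is at most $2n\theta^2$, and the HT estimator can have an error of order $n\theta\|y\|_\pi$. Thus a deficit $D$ can multiply the error by a factor of order $\sqrt D$. We modify the weights in two steps.

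\medskip\noindent\textbf{Averaging over a coupled sample}

Let $\omega_1,\ldots,\omega_N$ be independent and uniform on $[0,1]$. Draw two samples $s$ and $s'$ unit by unit, by setting
\begin{equation}\label{coupling}
\begin{aligned}
I_k&=\ind_{\{\omega_k\le b_k\}},& b_k&=P(k\in s\mid I_1,\ldots,I_{k-1}),\\
I'_k&=\ind_{\{\omega_k\le a_k\}},& a_k&=P'(k\in s'\mid I'_1,\ldots,I'_{k-1}).
\end{aligned}
\end{equation}
Then $s$ follows $P$ and $s'$ follows $P'$. By Jensen's inequality, $E\{\hat t_{yg'}(s')\mid s\}$ is at least as accurate as $\hat t_{yg'}(s')$ for every $y$. It is not an estimator, because it gives weight to units outside $s$. The deficits, however, control the size of these misplaced weights.

\medskip\noindent\textbf{Calibration on synthetic variables}

It remains to estimate a sum $\sum_{k\notin s}z_k\check y_k$ with known coefficients $z_k$. Suppose that $\check y$ had a known second moment matrix $\boldsymbol\Sigma=\mathbf F\mathbf F^T$. We could then move the $z_k$ onto the sample by ridge calibration (Bardsley and Chambers, 1984) on the columns of $\mathbf F$. This corrects the leading principal components of $\boldsymbol\Sigma$, which a design with a small deficit is unlikely to miss. The resulting bound does not depend on $\boldsymbol\Sigma$, provided that its diagonal is bounded. The minimax theorem therefore yields one correction that works for all bounded $\check y$.

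\section{Comparison of sampling designs}

Our main result holds in finite samples and for arbitrary inclusion probabilities.

\begin{result}\label{p:transfer}
Let $P$ and $P'$ have the same first-order inclusion probabilities. Let $g'$ have range $[L,R]$ with $0\le L\le R$, and let $\alpha,\varepsilon\in(0,1)$. There exist a set $G$ with $P(G)\ge1-\alpha$ and a weight system $g$ with range $[L-\varepsilon R,R+\varepsilon R]$ such that, for all $y\in\mathbb R^N$,
\begin{equation}\label{eq:transfer}
\big\|\hat t_{yg}(s)-E\{\hat t_{yg'}(s')\mid s\}\big\|_G\le\Delta\|y\|_\pi,
\qquad
\Delta=\frac{CR}{\alpha\varepsilon}\{D(P)+D(P')+\log n\},
\end{equation}
where $C$ is an absolute constant. In particular,
\[
\|\hat t_{yg}-t_y\|_G\le\MSE_{P'}(\hat t_{yg'})^{1/2}+\Delta\|y\|_\pi .
\]
\end{result}

Neither $g$ nor $G$ depends on $y$. The new strategy thus inherits the precision of the old one variable by variable, including every gain that the old one obtained from auxiliary information. If $L>0$, the new weights are positive for small $\varepsilon$.

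When the sample is drawn by Poisson sampling, a much larger deficit of $P'$ can be tolerated and no exceptional set is needed.

\begin{result}\label{p:poisson}
Let $P'$ be any design, and let $g'$ have range $[0,R]$. There is a weight system $g$ with range $[0,2R/\pi_{\min}]$ such that, for all $y$, $E_Q\hat t_{yg}=E_{P'}\hat t_{yg'}$ and
\[
\MSE_Q(\hat t_{yg})\le\MSE_{P'}(\hat t_{yg'})+6R^2\sqrt{\frac{nD(P')}{\pi_{\min}}}\;\|y\|_\pi^2 .
\]
\end{result}

We now consider sequences of populations and designs with $n\to\infty$, and omit the index of the sequence. We say that $P$ \emph{can replace} $P'$ if the following holds for every fixed $R$ and every sequence $g'$ with range $[0,R]$. There are weight systems $g$ and sets $G$ with $P(G)\to1$ such that, uniformly in $y$,
\[
\|\hat t_{yg}-t_y\|_G\le\MSE_{P'}(\hat t_{yg'})^{1/2}+o(\sqrt n)\|y\|_\pi .
\]

\begin{result}\label{p:replace}
Let $P$ and $P'$ have the same first-order inclusion probabilities, and let $D(P)=o(\sqrt n)$. Assume either that $D(P')=o(\sqrt n)$, or that $D(P')=o(n)$ and $\pi_{\min}$ is bounded away from zero. Then $P$ can replace $P'$, with positive and uniformly bounded factors $g_k$.
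\end{result}

\section{Calibration on many auxiliary variables}

Suppose that a vector $\mathbf x_k$ is known for every unit, and that the matrix $\mathbf X$ with rows $\mathbf x_k^T$ has rank $p\ge1$. Let $\tilde{\boldsymbol\beta}$ be a population least squares coefficient of $y$ on $\mathbf X$, with residuals $e_k=y_k-\mathbf x_k^T\tilde{\boldsymbol\beta}$. The generalized difference estimator is
\begin{equation}\label{oracle}
\tdiff=\hat t_{yd}-(\hat t_{\mathbf xd}-t_{\mathbf x})^T\tilde{\boldsymbol\beta}
=t_y+\sum_{k\in U}(I_k-\pi_k)\check e_k .
\end{equation}
We use the following assumptions, where $K\ge1$ is a constant.
\begin{itemize}
\item[(A1)] $\max_k\pi_k\le K\pi_{\min}$.
\item[(A2)] $V_P(\hat t_{yd})\le K\sum_kd_ky_k^2$ for all $y$.
\end{itemize}
Both follow from the design conditions of Cardot, Goga and Shehzad (2017), and both allow a vanishing sampling fraction. Assumption (A2) involves only first and second-order inclusion probabilities. Nothing is assumed about the eigenvalues or the leverages of $\mathbf X$.

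\begin{result}\label{p:calib}
Assume (A1), and let $\alpha,\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] There exist a set $G$ with $P(G)\ge1-\alpha$ and a weight system $g$ with range $[1-\varepsilon,1+\varepsilon]$ such that, for all $y$,
\[
\|\hat t_{yg}-\tdiff\|_G\le C\Big\{\sqrt p+\frac{D(P)+\log n}{\alpha}\Big\}\big(\|y\|_\pi+\|e\|_\pi\big),
\]
where $C$ depends only on $K$ and $\varepsilon$. If $\pi_{\min}\ge\delta>0$, the term $\|e\|_\pi$ can be omitted, with $C$ also depending on $\delta$.
\item[(ii)] If (A2) also holds, there exist a set $G$ with $P(G)\ge1-\alpha$ and a weight system $g$, of unrestricted range, such that $\|\hat t_{yg}-\tdiff\|_G\le K^{3/2}\alpha^{-1/2}p\,\|y\|_\pi$ for all $y$.
\end{itemize}
\end{result}

Part (i) is the new statement. Part (ii) is the usual Cauchy--Schwarz bound, which we need in order to describe the whole range of $p$ and $D$.

Take for $\mathbf X$ the first $r$ population principal components, let $\pi_{\min}$ be bounded away from zero, and let $y$ be bounded. Part (i) then gives
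\[
N^{-1}(\hat t_{yg}-\tdiff)=O_P\Big(\frac{\sqrt r+D(P)+\log n}{n}\Big)
\]
at each fixed confidence level. Cardot, Goga and Shehzad (2017) obtain the remainder $r^{3/2}/n$ for the chi-square calibration weights, under moment conditions. For our weights, with $\alpha$ decreasing slowly, the remainder is $o_P(n^{-1/2})$ whenever $r=o(n)$ and $D(P)=o(\sqrt n)$.

\section{Sharpness of the thresholds}

In this section $n$ and $M\ge2$ are integers, $N=nM$ and $\pi_k=1/M$. Given disjoint cells of $U$, we call $y$ a \emph{cell variable} if $\check y$ is constant and equal to $1$ or $-1$ on each cell, and zero elsewhere. With the cell indicators as auxiliary variables, $e=0$ and $\tdiff=t_y$. An estimator is now any function, possibly randomized, of the sample and the observed values. It need not be linear, and it may use the design and the cells.

\begin{result}\label{p:lower}
\begin{itemize}
\item[(i)] Take $p\le n$ cells of $M$ units. For every estimator $\hat t$, some cell variable satisfies $Q(|\hat t-t_y|\ge\sqrt{p/8})\ge1/384$. There is, however, a design $P'$ with $D(P')\le p$ under which $\hat t_{yd}=t_y$ for all cell variables.
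\item[(ii)] Take $m\le\sqrt n$ cells of $mM$ units. There is a design $P$ with $D(P)\le2m$, satisfying (A2) with $K=2$, under which every estimator has $P(|\hat t-t_y|\ge m)\ge1/4$ for some cell variable.
\item[(iii)] If $M=2$ and $4m^2\le n$, the lower bound in (ii) holds with $4m$ cells, for a design with $D(P)\le Cm$ and pairwise independent inclusion indicators. Here $C$ is an absolute constant.
\end{itemize}
\end{result}

Take $p$ to be a small multiple of $n$ in (i). Then $Q$ cannot replace $P'$, so the condition $D(P')=o(n)$ in Proposition~\ref{p:replace} cannot be weakened. Next take $m$ to be a small multiple of $\sqrt n$ in (ii). Under $Q$, bounded weights estimate all cell variables with error $O(\sqrt m)$, by Lemma~\ref{l:base} in the Appendix. Hence $P$ cannot replace $Q$, and the condition $D(P)=o(\sqrt n)$ cannot be weakened either. By (iii), this remains true when the second-order inclusion probabilities are exactly those of Poisson sampling.

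For calibration we obtain a complete criterion.

\begin{result}\label{p:iff}
Let $p_n\ge1$ be integers and let $D_n\ge0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every sequence of designs with $\pi_k=1/M$, $D(P)\le D_n$ and (A2) with $K=2$, and every sequence of matrices $\mathbf X$ of rank at most $p_n$, there are estimators such that $\hat t-\tdiff=o_P(\sqrt n)$, uniformly over $\|y\|_\pi+\|e\|_\pi\le1$.
\item[(b)] $p_n=o(n)$ and $\min(p_n,D_n)=o(\sqrt n)$.
\end{itemize}
When they hold, the estimators can be given by weight systems.
\end{result}

The rates match as well. Under (A2), the HT estimator is within order $\sqrt n$ of $\tdiff$ on the class in (a). Hence, when $D_n\ge\log n$, Propositions \ref{p:calib} and \ref{p:lower} show that the smallest remainder that can be guaranteed on this class, at a fixed and sufficiently high confidence level, has the exact order
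\[
\min\big\{\sqrt n,\ \sqrt{p_n}+\min(p_n,D_n)\big\}.
\]

\section{Application to restricted sampling designs}

The deficit is often easy to bound, even when the joint inclusion probabilities are intractable. Among Poisson designs, $Q$ minimizes the divergence in (\ref{def:D}). So if $P\le e^{\tau}Q_0$ for some Poisson design $Q_0$, then $D(P)\le\tau$.

Simple random sampling and rejective sampling arise by conditioning a Poisson design of expected size $n$ on having size $n$. This size is a mode (Darroch, 1964), so its probability is at least of order $n^{-1/2}$. One can therefore take $\tau=\frac12\log(Cn)$. With such a design in each of $J$ strata, and at least one unit per stratum, one can take $\tau=\frac J2\log(Cn/J)$.

Now restrict one of these designs by redrawing until the sample passes a test, as in Fuller (2009) or in rerandomization. If the acceptance probability is $\gamma$, then $\tau$ increases by at most $\log(1/\gamma)$. Choosing among $B$ independent candidate samples, by any rule based on the frame, increases $\tau$ by at most $\log B$. The test or rule may be nonlinear and may involve any number of variables.

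Two conclusions follow, where $\pi_k$ denotes the actual inclusion probabilities of the restricted design. First, suppose that (A1) holds and that $J\log n+\log(1/\gamma)=o(\sqrt n)$. Whatever the test, $o(n)$ auxiliary variables can still be used efficiently afterwards, in the sense of Proposition~\ref{p:calib}. Second, suppose that $\pi_{\min}$ is bounded away from zero, $J=o(n)$ and $\log(1/\gamma)=o(n)$. Then the restricted design, used with bounded nonnegative weights, brings no first-order gain that weighting a Poisson sample could not also bring.

\section{Discussion and concluding remarks}

Once the weights may be adapted to the design, the relevant meaning of high entropy is a deficit $o(\sqrt n)$. All such designs with given inclusion probabilities can replace one another, and under (A1) they all support calibration on $o(n)$ variables. The threshold is a worst-case one. Particular designs with a larger deficit may behave well because of their structure.

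Several limits should be noted. The weights use the whole design and, in Section 5, complete auxiliary information. They come from a finite but very large convex problem, and we have not shown that they can be computed efficiently. Like principal component weights, they satisfy the calibration equations only approximately. The remainders are expressed through maxima rather than moments, and variance estimation is not addressed.

Finally, we do not know whether the factor $1/\pi_{\min}$ in Proposition~\ref{p:poisson} is necessary. Removing it would extend the threshold $D(P')=o(n)$ to vanishing sampling fractions.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\item Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \textit{J. Mach. Learn. Res.}, \textbf{18}(21), 1--38.
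\item Bardsley, P. and Chambers, R. (1984). Multipurpose estimation from unbalanced samples. \textit{Appl. Statist.}, \textbf{33}, 290--299.
\item Berger, Y.G. (1998). Rate of convergence to normal distribution for the Horvitz--Thompson estimator. \textit{J. Statist. Plann. Inference}, \textbf{67}, 209--226.
\item Bertail, P., Chautru, E. and Cl\'emen\c con, S. (2017). Empirical processes in survey sampling with (conditional) Poisson designs. \textit{Scand. J. Statist.}, \textbf{44}, 97--111.
\item Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on principal components when the number of auxiliary variables is large. \textit{Statist. Sinica}, \textbf{27}, 243--260. arXiv:1406.7686.
\item Chang, H., Middleton, J.A. and Aronow, P.M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \textit{Econometrica}, \textbf{92}, 1503--1519.
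\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \textit{J. Statist. Plann. Inference}, \textbf{217}, 177--187.
\item Chen, J.Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \textit{Adv. Neural Inf. Process. Syst.}, \textbf{33}.
\item Darroch, J.N. (1964). On the distribution of the number of successes in independent trials. \textit{Ann. Math. Statist.}, \textbf{35}, 1317--1321.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \textit{J. Amer. Statist. Assoc.}, \textbf{87}, 376--382.
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \textit{Biometrika}, \textbf{91}, 893--912.
\item Fuller, W.A. (2009). Some design properties of a rejective sampling procedure. \textit{Biometrika}, \textbf{96}, 933--944.
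\item H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \textit{Ann. Math. Statist.}, \textbf{35}, 1491--1523.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \textit{Biometrika}, \textbf{108}, 815--828.
\item Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. \textit{J. Roy. Statist. Soc. Ser. B}, \textbf{82}, 241--268.
\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \textit{Geom. Funct. Anal.}, \textbf{6}, 556--571.
\item Mickey, M.R. (1959). Some finite population unbiased ratio and regression estimators. \textit{J. Amer. Statist. Assoc.}, \textbf{54}, 594--612.
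\item Sion, M. (1958). On general minimax theorems. \textit{Pacific J. Math.}, \textbf{8}, 171--176.
\item Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.
\item Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \textit{Statist. Sinica}, \textbf{30}, 1135--1154.
\item Tropp, J.A. (2015). An introduction to matrix concentration inequalities. \textit{Found. Trends Mach. Learn.}, \textbf{8}, 1--230.
\item Wu, E. and Gagnon-Bartsch, J.A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \textit{Evaluation Review}, \textbf{42}, 458--488.
\end{description}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_*^2=\sum_kz_k^2/\pi_k$. Let $\kl(a,\pi)$ be the Kullback--Leibler divergence between two Bernoulli laws, and put $h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. We use the standard inequalities
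\[
\kl(a,\pi)\ge h^2(a,\pi),\qquad
\frac{(a-\pi)^2}{2\max(a,\pi)}\le\kl(a,\pi)\le\frac{(a-\pi)^2}{\pi(1-\pi)} .
\]
They imply
\begin{equation}\label{eq:kl}
a\le8\kl(a,\pi)\ \text{ if }a>2\pi,\qquad (a-\pi)^2/\pi\le4\kl(a,\pi)\ \text{ if }a\le2\pi .
\end{equation}
In the coupling (\ref{coupling}), the chain rule for divergences gives
\begin{equation}\label{eq:chain}
E\sum_k\kl(b_k,\pi_k)=D(P),\qquad E\sum_k\kl(a_k,\pi_k)=D(P').
\end{equation}

We also use the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1). Let $\mathbf Y_k$ be independent centered symmetric matrices with $\|\mathbf Y_k\|\le\ell$ and $\sum_kE\mathbf Y_k^2\preceq\mathbf V$, and put $\sigma^2=\|\mathbf V\|$. For $x\ge\sigma+\ell/3$,
\begin{equation}\label{eq:bern}
\Pr\Big\{\lambda_{\max}\Big(\sum_k\mathbf Y_k\Big)\ge x\Big\}
\le\frac{4\operatorname{tr}\mathbf V}{\sigma^2}\exp\Big(-\frac{x^2/2}{\sigma^2+\ell x/3}\Big).
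\end{equation}

\subsection*{The calibration step}

\begin{lemma}\label{l:recover}
Let $\tau\ge0$ and $\mu\ge10(\tau+2\log n)$. Suppose that, for each $s$ in a set $G$, we have $P(s)\le e^\tau Q(s)$ and are given $z(s)\in\mathbb R^N$ with $\|z(s)\|_*\le Z$. Then there are vectors $v(s)$, supported on $s$ and with $|v_k(s)|\le Z\sqrt{2/\mu}$, such that for all $y$
\[
\Big\|\sum_{k\in U}(z_k-v_k)\check y_k\Big\|_G\le\sqrt{3\mu}\,Z\,\|y\|_\pi .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of families $(v(s))_{s\in G}$ with the stated support and bound. Let $\mathcal S$ be the set of positive semidefinite $N\times N$ matrices with diagonal entries at most one. Both sets are convex and compact. The function
\[
\Phi(v,\boldsymbol\Sigma)=\sum_{s\in G}P(s)\{z(s)-v(s)\}^T\boldsymbol\Sigma\{z(s)-v(s)\}
\]
is continuous, convex in $v$ and linear in $\boldsymbol\Sigma$. Hence $\min_{\mathcal V}\max_{\mathcal S}\Phi=\max_{\mathcal S}\min_{\mathcal V}\Phi$ (Sion, 1958). Since $\check y\check y^T\in\mathcal S$ when $\|y\|_\pi\le1$, it is enough to find, for each $\boldsymbol\Sigma\in\mathcal S$, some $v\in\mathcal V$ with $\Phi(v,\boldsymbol\Sigma)\le3\mu Z^2$.

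Write $\boldsymbol\Sigma=\mathbf F\mathbf F^T$. The rows $\mathbf f_k^T$ of $\mathbf F$ satisfy $\|\mathbf f_k\|\le1$. Put
\[
\boldsymbol\Gamma=\sum_{k\in U}\pi_k\mathbf f_k\mathbf f_k^T,\qquad
\hat{\boldsymbol\Gamma}=\sum_{k\in s}\mathbf f_k\mathbf f_k^T,\qquad
A=\big\{s:\hat{\boldsymbol\Gamma}+\mu\mathbf I\succeq\tfrac12(\boldsymbol\Gamma+\mu\mathbf I)\big\},
\]
and note that $\operatorname{tr}\boldsymbol\Gamma\le n$. Let $\mathbf B=(\boldsymbol\Gamma+\mu\mathbf I)^{-1/2}$ and $\mathbf Y_k=(\pi_k-I_k)\mathbf B\mathbf f_k\mathbf f_k^T\mathbf B$. Under $Q$ these matrices are independent and centered, with $\|\mathbf Y_k\|\le1/\mu$ and $\sum_kE\mathbf Y_k^2\preceq\mathbf B\boldsymbol\Gamma\mathbf B/\mu$. The last matrix has norm at most $1/\mu$ and trace at most $n/\mu^2$. Let $\mathbf V$ be obtained from it by raising its largest eigenvalue to $1/\mu$. As $\mu\ge13$, (\ref{eq:bern}) applies with $x=1/2$ and gives
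\[
Q(A^c)\le4(1+n/\mu)e^{-3\mu/28}\le8ne^{-\mu/10}.
\]
Therefore $P(G\cap A^c)\le e^\tau Q(A^c)\le8/n$.

For $s\in G$, let $\mathbf c=\mathbf F^Tz(s)$. The Cauchy--Schwarz inequality gives $\mathbf c\mathbf c^T\preceq Z^2\boldsymbol\Gamma$. Hence $\|\mathbf c\|^2\le nZ^2$ and $\mathbf c^T(\boldsymbol\Gamma+\mu\mathbf I)^{-1}\mathbf c\le Z^2$. If $s\in A$, put $\boldsymbol\theta=(\hat{\boldsymbol\Gamma}+\mu\mathbf I)^{-1}\mathbf c$ and $v_k=I_k\mathbf f_k^T\boldsymbol\theta$. Then
\[
\mu\|\boldsymbol\theta\|^2\le\mathbf c^T(\hat{\boldsymbol\Gamma}+\mu\mathbf I)^{-1}\mathbf c\le2Z^2,
\qquad \mathbf F^T(z-v)=\mu\boldsymbol\theta .
\]
So $|v_k|\le Z\sqrt{2/\mu}$ and $(z-v)^T\boldsymbol\Sigma(z-v)\le2\mu Z^2$. If $s\notin A$, put $v=0$. We obtain $\Phi(v,\boldsymbol\Sigma)\le2\mu Z^2+8Z^2\le3\mu Z^2$.
\end{proof}

\subsection*{Proof of Proposition \ref{p:transfer}}

Let $\bar D=D(P)+D(P')$ and use the coupling (\ref{coupling}). Define
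\[
q_k=\Pr(I'_k=0\mid s)\ \text{ for }k\in s,\qquad
q_k=\Pr(I'_k=1,\ a_k\le2\pi_k\mid s)\ \text{ for }k\notin s,
\]
together with the following functions of $s$:
\[
\Psi=\sum_{k\in s}q_k^2+\sum_{k\notin s}\frac{q_k^2}{\pi_k},\qquad
\Omega=E\Big(\sum_kI'_k\ind_{\{a_k>2\pi_k\}}\Bigm|s\Big),\qquad
\Lambda=\sum_k\kl(b_k,\pi_k).
\]

We first bound their expectations. Fixing $s$ fixes all the $b_k$ and restricts $(\omega_1,\ldots,\omega_N)$ to a box. Given $s$, the $\omega_k$ are therefore independent, and uniform on $[0,b_k]$ if $k\in s$ and on $(b_k,1]$ otherwise. Since $a_k$ depends only on $\omega_1,\ldots,\omega_{k-1}$,
\[
q_k=E\Big\{\frac{(b_k-a_k)_+}{b_k}\Bigm|s\Big\}\ \ (k\in s),\qquad
q_k=E\Big\{\frac{(a_k-b_k)_+}{1-b_k}\ind_{\{a_k\le2\pi_k\}}\Bigm|s\Big\}\ \ (k\notin s).
\]
Apply Jensen's inequality and then $E(I_k\mid\omega_1,\ldots,\omega_{k-1})=b_k$. With the convention $0/0=0$,
\[
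E\Psi\le\sum_kE\Big\{\frac{(b_k-a_k)_+^2}{b_k}+\frac{(a_k-b_k)_+^2}{\pi_k(1-b_k)}\ind_{\{a_k\le2\pi_k\}}\Big\}.
\]
If $a<b$, then $(b-a)^2/b\le4h^2(a,b)$. If $b<a\le2\pi$, then
\[
\frac{(a-b)^2}{\pi(1-b)}\le\frac{2(a-b)^2}{a(1-b)}\le2(a-b)^2\Big(\frac1a+\frac1{1-b}\Big)\le8h^2(a,b).
\]
The triangle inequality gives $h^2(a,b)\le2\kl(a,\pi)+2\kl(b,\pi)$, so (\ref{eq:chain}) yields $E\Psi\le16\bar D$. By (\ref{eq:kl}) and (\ref{eq:chain}), $E\Omega\le8D(P')$ and $E\Lambda=D(P)$. Finally, $E_P\log_+(P/Q)\le D(P)+1$, because $x\log x\ge-1$.

Put $\tau=(24\bar D+2\log n)/\alpha$ and
\begin{equation}\label{eq:G}
G=\big\{s:\ \log_+\{P(s)/Q(s)\}+\Psi+\Omega+\Lambda\le\tau\big\},
\end{equation}
where only samples with $P(s)>0$ are considered. Markov's inequality gives $P(G)\ge1-\alpha$.

We now construct the weights. For $k\in s$, let $\bar g_k=E\{I'_kg'_k(s')\mid s\}$ and $z_k=0$. For $k\notin s$, let $z_k=E\{I'_kg'_k(s')\ind_{\{a_k\le2\pi_k\}}\mid s\}$. Suppose that $\|y\|_\pi\le1$. On $G$,
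\begin{equation}\label{eq:drop}
\Big|E\{\hat t_{yg'}(s')\mid s\}-\sum_{k\in s}\bar g_k\check y_k-\sum_kz_k\check y_k\Big|\le R\Omega\le R\tau .
\end{equation}
We have $(1-q_k)L\le\bar g_k\le R$. Put $\tilde g_k=\bar g_k$ if $q_k\le\varepsilon/2$, and $\tilde g_k=\max(\bar g_k,L)$ otherwise. Then $L-\varepsilon R/2\le\tilde g_k\le R$, and on $G$
\begin{equation}\label{eq:clip}
\sum_{k\in s}|\tilde g_k-\bar g_k|\le L\sum_{k\in s}q_k\ind_{\{q_k>\varepsilon/2\}}\le2R\tau/\varepsilon .
\end{equation}
Since $0\le z_k\le Rq_k$ for $k\notin s$, we have $\|z\|_*\le R\sqrt\tau$ on $G$. Apply Lemma~\ref{l:recover} with $Z=R\sqrt\tau$ and $\mu=20\tau/\varepsilon^2$, which is allowed because $\tau\ge2\log n$. It provides $v$, not depending on $y$, such that $|v_k|\le\varepsilon R/2$ and
\begin{equation}\label{eq:move}
\Big\|\sum_k(z_k-v_k)\check y_k\Big\|_G\le8R\tau/\varepsilon .
\end{equation}
Set $g_k=\tilde g_k+v_k$ on $G$ and $g_k=L$ elsewhere. This system has the required range. By (\ref{eq:drop})--(\ref{eq:move}), the left-hand side of (\ref{eq:transfer}) is at most $11R\tau/\varepsilon$. The last claim follows from the triangle inequality and Jensen's inequality. \hfill$\square$

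\subsection*{Proof of Proposition \ref{p:poisson}}

We hold back a small part of the sample in order to estimate the misplaced weights without bias, in the manner of Mickey (1959). Assume that $D(P')>0$, since otherwise $P'=Q$, and let $\|y\|_\pi\le1$.

Use (\ref{coupling}) with $P=Q$, so that $s=\{k:\omega_k\le\pi_k\}$. For $\eta\in(0,1]$, put
\[
\pi_k^-=(1-\eta)\pi_k,\qquad s_1=\{k:\omega_k\le\pi_k^-\},\qquad r_k=\frac{\eta\pi_k}{1-\pi_k^-}.
\]
Given $s_1$, the units $k\notin s_1$ belong to $s$ independently, with probabilities $r_k$. Let $\bar g_k=E\{I'_kg'_k(s')\mid s_1\}$ and
\[
S=\sum_{k\in s_1}\bar g_k\check y_k+\sum_{k\in s\setminus s_1}\frac{\bar g_k}{r_k}\check y_k .
\]
Then $E(S\mid s_1)=E\{\hat t_{yg'}(s')\mid s_1\}$. It follows that $S$ has the required expectation and that
\begin{equation}\label{eq:split}
E(S-t_y)^2\le\MSE_{P'}(\hat t_{yg'})+E\sum_{k\notin s_1}\bar g_k^2/r_k .
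\end{equation}
For $k\notin s_1$, we have $\bar g_k\le RE\{(a_k-\pi_k^-)_+\mid s_1\}/(1-\pi_k^-)$. Use Jensen's inequality, the independence of $a_k$ and $\omega_k$, and $(a-\pi)^2\le2\kl(a,\pi)$. The last term of (\ref{eq:split}) is then at most
\[
R^2\sum_k\frac{E(a_k-\pi_k^-)^2}{\eta\pi_k}\le2R^2\Big\{\frac{2D(P')}{\eta\pi_{\min}}+\eta n\Big\}.
\]
If $2D(P')\le n\pi_{\min}$, the choice $\eta^2=2D(P')/(n\pi_{\min})$ gives the stated bound. Otherwise take $\eta=1$. Then $s_1$ is empty, $\bar g_k\le R\pi_k$ and $r_k=\pi_k$. The last term of (\ref{eq:split}) is at most $R^2n$, which is again below the stated bound.

Finally, $E(S\mid s)$ has the form $\hat t_{yg}(s)$. It has the same expectation as $S$ and no larger mean squared error. A unit of $s$ lies outside $s_1$ with conditional probability $\eta$, so $0\le g_k\le R+\eta R/r_k\le2R/\pi_{\min}$. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:replace}}

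In the second case, Proposition~\ref{p:poisson} reduces the problem to $P'=Q$, with a larger but fixed $R$. So suppose that both deficits are $o(\sqrt n)$, and that $R\ge1$. Apply Proposition~\ref{p:transfer} with $\alpha$ and $\varepsilon$ tending to zero so slowly that $\Delta=o(\sqrt n)$. This gives the required inequality for a system $g^{(1)}$ with range $[-\varepsilon R,2R]$.

To obtain positivity, apply Proposition~\ref{p:transfer} also to the design $Q$ with the HT weights. This gives $g^{(2)}$ with range $[1/2,3/2]$, whose error is at most $\{1+o(1)\}\sqrt n\|y\|_\pi$ on a set of probability tending to one. For large $n$, the system $(1-4\varepsilon R)g^{(1)}+4\varepsilon Rg^{(2)}$ is positive and bounded. It satisfies the required inequality on the intersection of the two sets. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:calib}}

Let $\mathbf H$ be the orthogonal projection onto the column space of $\mathbf X$, and put $\kappa_{lk}=H_{lk}/\pi_l$. Then $\check y_l-\check e_l=\sum_k\kappa_{lk}\pi_k\check y_k$. The matrix $\mathbf T$ with entries $\sqrt{\pi_l\pi_k}\,\kappa_{lk}=H_{lk}\sqrt{\pi_k/\pi_l}$ has rank $p$. By (A1),
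\begin{equation}\label{eq:T}
\|\mathbf T\|^2\le K,\qquad\sum_{l,k}\pi_l\pi_k\kappa_{lk}^2\le Kp .
\end{equation}

We first treat Poisson sampling. The weights below are a bounded version of a leave-one-out regression adjustment (compare Wu and Gagnon-Bartsch, 2018, and Lu, Yang and Wang, 2023).

\begin{lemma}\label{l:base}
Assume (A1) and let $\varepsilon_0\in(0,1/2)$. There is a weight system $g'$ with range $[1-2\varepsilon_0,1+2\varepsilon_0]$ such that, for all $y$,
\[
E_Q(\hat t_{yg'}-\tdiff)^2\le Cp\,(\|y\|_\pi+\|e\|_\pi)^2,
\]
where $C$ depends only on $K$ and $\varepsilon_0$. If $\pi_{\min}\ge\delta$, the term $\|e\|_\pi$ can be omitted, with $C$ also depending on $\delta$.
\end{lemma}

\begin{proof}
Suppose that $\|y\|_\pi+\|e\|_\pi\le1$. Let $\lambda_l=\sum_k\pi_k\kappa_{lk}^2$ and $U_1=\{l:\lambda_l\le1\}$. By (\ref{eq:T}), $\sum_{l\notin U_1}\pi_l\le Kp$. Put
\[
\kappa^0_{lk}=\kappa_{lk}\ind_{\{l\in U_1,\,l\ne k\}},\qquad
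u_k=\sum_l\kappa^0_{lk}(I_l-\pi_l),\qquad
\gamma_k=\phi(u_k)-E_Q\phi(u_k),
\]
where $\phi(u)=\varepsilon_0\sin(u/\varepsilon_0)$, and take $g'_k=1-\gamma_k$. Note that $\sum_k\pi_kE_Qu_k^2\le Kp$. From (\ref{oracle}), $\hat t_{yg'}-\tdiff=S_0-S_1-S_2$, where
\begin{gather*}
S_0=\sum_{l\notin U_1}(I_l-\pi_l)(\check y_l-\check e_l)+\sum_{l\in U_1}(I_l-\pi_l)T_{ll}\check y_l,\\
S_1=\sum_k(I_k-\pi_k)\gamma_k\check y_k,\qquad
S_2=\sum_k\pi_k(\gamma_k-u_k)\check y_k .
\end{gather*}
By independence, $E_QS_0^2\le2Kp$.

Let $\partial_l$ denote the difference between the values of a function at $I_l=1$ and at $I_l=0$. The variable $\gamma_k$ does not depend on $I_k$, and $|\partial_l\gamma_k|\le|\kappa_{lk}|$. For $k\ne l$,
\[
E_Q\{(I_k-\pi_k)(I_l-\pi_l)\gamma_k\gamma_l\}=\pi_k(1-\pi_k)\pi_l(1-\pi_l)E_Q(\partial_l\gamma_k\,\partial_k\gamma_l).
\]
Hence $E_QS_1^2\le\sum_k\pi_kE_Qu_k^2+\sum_{k\ne l}|T_{lk}T_{kl}|\le2Kp$.

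The variable $S_2$ is centered, so the Efron--Stein inequality gives $E_QS_2^2\le\sum_l\pi_lE_Q(\partial_lS_2)^2$. The function $\psi(u)=\phi(u)-u$ satisfies $|\psi'(u)|\le|u|/\varepsilon_0$ and $|\psi''|\le1/\varepsilon_0$. By Taylor's formula,
\[
\Big|\partial_lS_2-\sum_k\pi_k\kappa^0_{lk}\psi'(u_k)\check y_k\Big|\le\frac{\lambda_l}{2\varepsilon_0}\ind_{\{l\in U_1\}} .
\]
The matrix $(\sqrt{\pi_l\pi_k}\,\kappa^0_{lk})$ is obtained from $\mathbf T$ by setting some rows, and then the diagonal, to zero. Its norm is thus at most $2\sqrt K$, and
\[
E_QS_2^2\le\frac{8K}{\varepsilon_0^2}\sum_k\pi_kE_Qu_k^2+\frac1{2\varepsilon_0^2}\sum_{l\in U_1}\pi_l\lambda_l^2\le Cp .
\]

If $\pi_{\min}\ge\delta$, then $\lambda_l\le\|\mathbf T\|^2/\pi_l\le K/\delta$ for all $l$. The same proof then works with $U_1=U$, and no bound on $e$ is used.
\end{proof}

We now prove (i). Suppose that $\|y\|_\pi+\|e\|_\pi\le1$, and let $C$ depend on $K$ and $\varepsilon$. Take $g'$ from Lemma~\ref{l:base} with $\varepsilon_0=\varepsilon/8$. Run the proof of Proposition~\ref{p:transfer} with $P'=Q$ and with $\varepsilon/8$ in place of $\varepsilon$. It provides $\tau$, the set $G$ of (\ref{eq:G}) and a system $g^{(1)}$ with range $[1-\varepsilon/2,1+\varepsilon/2]$, such that
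\begin{equation}\label{eq:g1}
\|\hat t_{yg^{(1)}}-E\{\hat t_{yg'}(s')\mid s\}\|_G\le C\tau .
\end{equation}
Let $\zeta_k=E(I'_k\mid s)-I_k$. By (\ref{oracle}), Lemma~\ref{l:base} and Jensen's inequality,
\begin{equation}\label{eq:zeta}
\Big\|E\{\hat t_{yg'}(s')\mid s\}-\tdiff(s)-\sum_k\zeta_k\check e_k\Big\|_G\le C\sqrt p .
\end{equation}

It remains to remove $\sum_k\zeta_k\check e_k$. Here $a_k=\pi_k$, so that
\[
\zeta_k=(1-I_k)\frac{(\pi_k-b_k)_+}{1-b_k}-I_k\frac{(b_k-\pi_k)_+}{b_k}.
\]
Thus $|\zeta_k|=q_k$, the variable $\zeta_k$ is a function of $I_1,\ldots,I_k$, and $E(\zeta_k\mid I_1,\ldots,I_{k-1})=\pi_k-b_k$. Write $\zeta_k=\zeta^{(0)}_k+\zeta^{(1)}_k+\zeta^{(2)}_k$, where
\[
\zeta^{(1)}_k=(\pi_k-b_k)\ind_{\{b_k\le2\pi_k\}},\qquad
\zeta^{(2)}_k=(\pi_k-b_k)\ind_{\{b_k>2\pi_k\}} .
\]
The $\zeta^{(0)}_k$ are martingale differences, so $E(\sum_k\zeta^{(0)}_k\check e_k)^2\le E\Psi\le\tau\le\tau^2$. By (\ref{eq:kl}), on $G$ we have $\sum_k|\zeta^{(2)}_k|\le8\tau$ and $\|\zeta^{(1)}\|_*^2\le4\tau$.

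Next, $\sum_k\zeta^{(1)}_k\check e_k=\sum_kz_k\check y_k$ with $z_k=\zeta^{(1)}_k-\pi_k\sum_l\kappa_{lk}\zeta^{(1)}_l$. The vector $(z_k/\sqrt{\pi_k})$ is the image of $(\zeta^{(1)}_k/\sqrt{\pi_k})$ under $\mathbf I-\mathbf T^T$. Hence $\|z\|_*\le2(1+\sqrt K)\sqrt\tau$ on $G$. Apply Lemma~\ref{l:recover} with $\mu$ equal to a large enough multiple of $\tau$. It gives $v$ with $|v_k|\le\varepsilon/2$ and $\|\sum_k(z_k-v_k)\check y_k\|_G\le C\tau$. Put $g=g^{(1)}-v$ on $G$ and $g=1$ elsewhere. Together with (\ref{eq:g1}) and (\ref{eq:zeta}), these bounds give $\|\hat t_{yg}-\tdiff\|_G\le C(\sqrt p+\tau)$, as claimed.

If $\pi_{\min}\ge\delta$, then $\|\zeta\|_*^2\le\Psi/\delta\le\tau/\delta$ on $G$. We can then treat the whole of $\zeta$ as we treated $\zeta^{(1)}$, and use the second form of Lemma~\ref{l:base}. No bound on $e$ is needed.

For (ii), take $g_k=1-\sum_l\kappa_{lk}(I_l-\pi_l)$. Let $\xi$ and $\xi^y$ have entries $\xi_k=(I_k-\pi_k)/\sqrt{\pi_k}$ and $\xi_k\check y_k$. Then $\hat t_{yg}-\tdiff=-\xi^T\mathbf T\xi^y$. Let $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ be the orthogonal projections onto the column and row spaces of $\mathbf T$. We have
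\[
|\xi^T\mathbf T\xi^y|\le\sqrt K\,\|\boldsymbol\Pi_1\xi\|\,\|\boldsymbol\Pi_2\xi^y\| .
\]
Assumption (A2) says that $E_P\xi\xi^T\preceq K\mathbf I$. Hence $E_P\|\boldsymbol\Pi_1\xi\|^2\le Kp$ and $E_P\|\boldsymbol\Pi_2\xi^y\|^2\le Kp\|y\|_\pi^2$. The claim follows with $G=\{\|\boldsymbol\Pi_1\xi\|^2\le Kp/\alpha\}$. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:lower}}

Put $f=1/M$. Give the cells independent uniform signs, independently of the sample. It suffices to prove each lower bound on average over these signs.

(i) Each cell has total $\pm1$, and is missed by the sample with probability $(1-f)^M\ge1/4$. Let $W$ be the sum of the totals of the missed cells. Then $EW^2\ge p/4$ and $EW^4\le3p^2$, so the Paley--Zygmund inequality gives $\Pr(W^2\ge p/8)\ge1/192$. Given the data, $t_y-W$ is known and $W$ is symmetric. Any estimator therefore has an error of at least $\sqrt{p/8}$ with probability at least $1/384$.

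Let $P'$ select one unit uniformly in each cell, independently, and use Poisson sampling outside the cells. The HT estimator is then exact for cell variables, and $D(P')=-p\log\{(1-f)^{M-1}\}\le p$.

(ii) Choose one cell uniformly and toss a fair coin. Draw a Poisson sample, at rate $0$ or $2f$ in the chosen cell according to the coin, and at rate $f$ elsewhere. All inclusion probabilities equal $f$. By convexity of the divergence,
\[
D(P)\le\frac{mM}2\{\kl(0,f)+\kl(2f,f)\}\le\frac{mMf}{1-f}\le2m .
\]
Denote the cells by $C_1,\ldots,C_m$. Conditioning on the chosen cell and the coin gives, for any $y$,
\[
V_P(\hat t_{yd})\le f\sum_k\check y_k^2+\frac1m\sum_{j=1}^m\Big(f\sum_{k\in C_j}\check y_k\Big)^2\le2f\sum_k\check y_k^2 ,
\]
which is (A2) with $K=2$. With probability $1/2$ the chosen cell has rate $0$. Its sign is then independent of the data and of the other signs, and its two values give totals that differ by $2m$. The error is thus at least $m$ with probability at least $1/4$.

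(iii) Now $f=1/2$. Take $4m$ cells of $2m$ units, and treat one randomly chosen cell as in (ii), so that it is missed or fully observed. Let $\xi_k=2I_k-1$. Consider Poisson sampling in one cell, conditioned on $(\sum_k\xi_k)^2\le m/2$. The conditioning event has probability at least an absolute constant $c>0$. The conditioned law is exchangeable and symmetric, and for distinct units it satisfies
\[
E\xi_k\xi_l\le-\frac3{4(2m-1)}\le-\frac1{4m-1}.
\]
A mixture of this law with Poisson sampling therefore has $E\xi_k\xi_l=-1/(4m-1)$. Use this mixture independently in the cells that were not chosen, and Poisson sampling outside the cells. For two units of the same cell,
\[
E_P\xi_k\xi_l=\frac1{4m}-\Big(1-\frac1{4m}\Big)\frac1{4m-1}=0 .
\]
All other correlations vanish by conditional independence and symmetry, so the indicators are pairwise independent. By convexity, $D(P)\le2m+4m\log(1/c)$. The lower bound follows as in (ii). \hfill$\square$

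\subsection*{Proof of Proposition \ref{p:iff}}

Assume (b). Use Proposition~\ref{p:calib}(i) when $D_n\le p_n$, and Proposition~\ref{p:calib}(ii) otherwise. In both cases, uniformly over the class in (a),
\[
\|\hat t_{yg}-\tdiff\|_G\le C\alpha^{-1}\{\sqrt{p_n}+\min(p_n,D_n)+\log n\}.
\]
Let $\alpha$ tend to zero so slowly that this bound is $o(\sqrt n)$. Markov's inequality gives (a).

If (b) fails, there are $c\in(0,1)$ and a subsequence along which either $p_n\ge cn$ or $\min(p_n,D_n)\ge c\sqrt n$. In the first case, apply Proposition~\ref{p:lower}(i) with $\lfloor cn\rfloor$ cells and the design $Q$. In the second, apply Proposition~\ref{p:lower}(ii) with $m=\lfloor c\sqrt n/2\rfloor$. The design and the matrix of cell indicators belong to the class in (a), and $\tdiff=t_y$ for cell variables. Every estimator then has, for some cell variable, an error at least of order $\sqrt n$ with probability bounded away from zero. Hence (a) fails. \hfill$\square$

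\end{document}
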